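\documentclass[aoas,preprint]{imsart}

\RequirePackage[OT1]{fontenc}
\RequirePackage{amsthm,amsmath,amssymb}
\RequirePackage[numbers]{natbib}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\def\mE{\mathrm{E}}
\def\eps{\varepsilon}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cV{\mathcal{V}}
\def\cH{\mathcal{H}}
\def\Ai{\mathrm{Ai}}
\def\sign{\mathrm{sign}}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{Second-order minimax risk of the exponential two-armed bandit for close distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Second-order minimax risk}

\begin{abstract}
We study the two-armed bandit with exponential incomes whose expectations are at most one and are close, i.e.\ their ratio is $1+O(N^{-1/2})$, where $N$ is the control horizon. The corresponding Gaussian bandit has minimax risk $rN^{1/2}+O(N^{-1/2})$. We prove that the minimax risk of the exponential bandit is smaller by a term of exact order $N^{1/6}$. A worst-case prior keeps the expectations at a mean distance of order $N^{-1/3}$ from their upper bound. Suppose in addition that the control begins with equal use of both actions on a fixed part of the horizon, and that the ratio of the larger expectation to the smaller is either known or at most $\exp(N^{-1/2})$. Then we find the coefficient of $N^{1/6}$ in terms of the Gaussian limit problem, and show that the rescaled distance has a squared Airy function as its limiting density.
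\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

At each of $N$ steps one of two actions is chosen, possibly at random, on the basis of the observed history (see \cite{BF}). Action $\ell$ brings an exponentially distributed income with unknown expectation $m_\ell$. Let $N_\ell$ be the total number of its applications. The regret of a strategy $\sigma$ at the parameter $\theta=(m_1,m_2)$ is
\begin{gather*}
L_N(\sigma,\theta)=(m_1-m_2)^+\,\mE N_2+(m_2-m_1)^+\,\mE N_1 .
\end{gather*}
The Bayesian risk of a prior $\mu$ and the minimax risk on a set $\Theta$ are
\begin{gather*}
R_N(\mu)=\inf_\sigma\int L_N(\sigma,\theta)\,\mu(d\theta),\qquad
R^M_N(\Theta)=\inf_\sigma\sup_{\Theta}L_N(\sigma,\theta).
\end{gather*}
We fix $\eps_0\in[0,1/2)$ and admit the strategies which begin with $\lceil\eps_0N\rceil$ applications of each action. For $\eps_0=0$ these are all strategies.

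Kolnogorov and Grunev \cite{KG} considered this problem for close distributions, when $m_1,m_2$ lie within $O(N^{-1/2})$ of a given level $m$. They arrived at the same limiting equation as for the Gaussian bandit with variance $m^2$. Their description leaves open where a worst-case prior puts the level. The risk is proportional to $m$, so the prior should move to the largest admissible level. But a prior concentrated there reveals the level, and this may help the controller. We ask how these two effects balance, and whether the two bandits still agree beyond the leading term.

Let $K$ be a compact set of real numbers with $K=-K$ and $c=\max K>0$. The main example is $K=[-c,c]$. Put $\delta=N^{-1/2}$ and
\begin{gather}\label{a1}
m_1=e^{\delta(u+v)},\quad m_2=e^{\delta(u-v)},\qquad
\Theta_N=\{\theta:\ m_1,m_2\le1,\ v\in K\}.
\end{gather}
We call $u$ the level. Any other upper bound on the expectations reduces to this one by scaling. Let $r=r(K,\eps_0)>0$ be the Gaussian minimax constant defined in \eqref{c4}.

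\begin{theorem}\label{T1}
For any such $K$ and $\eps_0$ there are $C_1,C_2>0$ such that, for large $N$,
\begin{gather}\label{a2}
rN^{1/2}-C_2N^{1/6}\le R^M_N(\Theta_N)\le rN^{1/2}-C_1N^{1/6}.
\end{gather}
If priors $\mu_N$ on $\Theta_N$ satisfy $R_N(\mu_N)\ge R_N^M(\Theta_N)-O(N^{1/6})$, then $\int(1-\sqrt{m_1m_2})\,d\mu_N$ has exact order $N^{-1/3}$.
\end{theorem}

The next result concerns strategies with an initial stage, as in \cite{KG}. Denote by $-a_1=-2.338\ldots$ the largest zero of the Airy function $\Ai$.

\begin{theorem}\label{T2}
Let $\eps_0>0$, and let either $K=\{-c,c\}$ or $c\le1/2$. Then the constant $\gamma$ defined in \eqref{f2} is positive and
\begin{gather}\label{a3}
R^M_N(\Theta_N)=rN^{1/2}-a_1(4\gamma r^2)^{1/3}N^{1/6}+o(N^{1/6}).
\end{gather}
If priors $\mu_N$ on $\Theta_N$ satisfy $R_N(\mu_N)\ge R_N^M(\Theta_N)-o(N^{1/6})$, then under $\mu_N$ the variable $N^{1/3}(1-\sqrt{m_1m_2})$ converges in law. The limiting density is proportional to
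\begin{gather}\label{a4}
\Ai^2\bigl((r/4\gamma)^{1/3}y-a_1\bigr),\qquad y>0 .
\end{gather}
\end{theorem}

The exponents arise as follows. Spreading $u$ over an interval of length $w$ lowers the normalized risk by an amount of order $\delta w$. We prove that knowing $u$ up to $w$ is worth an amount of exact order $w^{-2}$. The two amounts are equal at $w=N^{1/6}$.

The earlier results known to us concern the leading term of the minimax risk. Its order is due to Vogel \cite{Vogel}, and Bather \cite{Bather} improved the lower bound on the constant. Kolnogorov \cite{K17,K20} described the Gaussian constant by means of a prior which is asymptotically uniform in the level, and calculated $r\approx0.637$ for $\eps_0=0$ and a large interval $K$. Adusumilli \cite{Adu} justified the diffusion limit for general local models. Kobzar and Kohn \cite{KK} obtained error bounds for the symmetric Bernoulli bandit, where the level is known.

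In estimation theory, second-order minimax terms have long been found by minimizing the Fisher information of the prior \cite{Levit,Bickel,JM}. Sudijono, Dobriban and Tchetgen Tchetgen \cite{SDT} recently obtained the Airy function in this way for randomized experiments. Our final variational step follows this scheme. The identities for quadratic loss which lead to it in estimation are not available for a bandit. Here the level is a nuisance parameter, sampling is adaptive, and the optimal strategy is not known explicitly. We assume nothing about that strategy or about smoothness of the Bellman function.

Section~\ref{passage} transfers strategies between the two bandits, and Section~\ref{lim} describes the limit problem. The value of knowing the level is estimated in Sections~\ref{lower} and~\ref{upper}. Both theorems are proved in Section~\ref{risk}. Section~\ref{Gaussian} treats the Gaussian bandit and batch processing. Constants $C,c_0,c_1>0$ depend only on $K$ and $\eps_0$.

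\section{Passage to Gaussian incomes}\label{passage}

We compare the exponential bandit with the Gaussian one whose incomes have expectations $\log m_\ell$ and unit variance. The comparison has to be uniform in the level.

\begin{lemma}\label{Ltr}
Let $\max(3,\lceil\eps_0N\rceil)\le n_0\le N/2$. For any strategy in one of these bandits there is a strategy in the other whose numbers of applications $N'_\ell$ satisfy
\begin{gather}\label{b1}
\mE N'_\ell\le \mE\max(N_\ell,n_0)+CNn_0^{-1/2},\qquad \ell=1,2,
\end{gather}
for all $m_1,m_2>0$.
\end{lemma}

\begin{proof}
Let $Q_a$ be the law of a Brownian motion with drift $a$, stopped at the first time $\tau$ when it is one unit below its running maximum. Denote this maximum by $S$. By Taylor's formula \cite{Taylor}, under $Q_0$ the variable $S$ is standard exponential and
\[
\mE(e^{-a^2\tau/2}\,|\,S)=\frac{a}{\sinh a}\exp\{-S(a\coth a-1)\}.
\]
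Hence $\mE(\tau|S)=(1+2S)/3$ and $\mE(\tau^2|S)\le C(1+S^2)$. Also $dQ_a/dQ_0=\exp\{a(S-1)-a^2\tau/2\}$.

For one action with parameter $m$ we construct incomes $\xi_n$, a path $B$ and times $\tau_n$, $n\ge n_0$. With $\hat m_n=(\xi_1+\dots+\xi_n)/n$, they are related as follows. First, $\tau_{n_0}=n_0$ and $B(n_0)=n_0\log\hat m_{n_0}$. Next, the piece
\[
\omega_n(t)=B(\tau_n+t)-B(\tau_n)-t\log\hat m_n
\]
has $\tau=\tau_{n+1}-\tau_n$ and $S=\xi_{n+1}/\hat m_n$. These objects can be generated in two ways.

(E) Start from exponential incomes. Fill in $B$ on $[0,n_0]$ by a Brownian bridge, and draw each $\omega_n$ from $Q_0$ conditioned on $S$.

(G) Start from a Brownian motion $B$ with drift $\log m$. Split $n_0\hat m_{n_0}$ into $n_0$ incomes by uniform spacings, and read the further incomes off the path.

We estimate the Kullback--Leibler divergence of the law (E) from the law (G). Under (E), the variable $g=\log(\hat m_n/m)$ has density $n^n\exp(ng-ne^g)/\Gamma(n)$. Moreover, $\mE e^g=1$, $\mE g=-1/(2n)+O(n^{-2})$ and $\mE g^2=1/n+O(n^{-2})$. By Stirling's formula its divergence from $\mathcal N(0,1/n)$ is
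\[
n\mE(g+g^2/2)+O(1/n)=O(1/n).
\]
So the initial stage contributes $O(1/n_0)$.

Given the past, put $a=\log(m/\hat m_n)$. The logarithm of the ratio of the two conditional densities of $\omega_n$ is $S(1-e^{-a}-a)+a^2\tau/2$. Its conditional expectation under (E) is
\[
e^a-1-ae^a+a^2(1+2e^a)/6\le Ca^4(1+e^a),
\]
because the terms of orders two and three cancel. The right-hand side has expectation $O(n^{-2})$. Thus the whole divergence is $O(1/n_0)$, and by Pinsker's inequality the laws differ by $O(n_0^{-1/2})$ in total variation.

Under (E) the increments of $\tau_n-n$ have bounded second moments. Their conditional means $2(e^a-1)/3$ are $O(n^{-1/2})$ in $L^1$. By Doob's inequality, $\Delta=\max_{n_0\le n\le N}|\tau_n-n|$ has expectation at most $CN^{1/2}$.

Perform this construction independently for both actions. The new strategy applies each action $n_0$ times and then runs the given strategy on the generated data, i.e.\ on the $\xi_n$ or on the unit increments of $B$. It takes a real income only when one is needed. If the simulation ends early, the remaining steps are arbitrary.

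The number of real incomes of action $\ell$ needed for the complete simulation, truncated at $N$, differs from $\max(N_\ell,n_0)$ by at most $\Delta_\ell+1$. Hence
\[
N'_\ell\le\min\{N,\ \max(N_\ell,n_0)+2\Delta_1+2\Delta_2+3\}.
\]
Now take expectations. Each exchange of the laws (E) and (G) costs at most $CNn_0^{-1/2}$, and \eqref{b1} follows.
\end{proof}

\section{A limiting description}\label{lim}

Put $t_0=2\eps_0$. A \emph{control} is the law $P$ of a continuous process $(x_t,z_t,D_t)$, $0\le t\le1$, which starts at zero and has the following properties. The path $D$ is 1-Lipschitz and vanishes on $[0,t_0]$. In the filtration $\cF_t$ of the process, $x$ and $z$ are martingales with
\[
\langle x\rangle_t=\langle z\rangle_t=t,\qquad\langle x,z\rangle_t=D_t .
\]
Here $t_{1,2}(t)=(t\pm D_t)/2$ are the times given to the actions, and $(x\pm z)/2$ are their cumulative incomes. We write $T_\ell=t_\ell(1)$. The law at the parameter $(u,v)$ and the loss are
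\begin{gather}\label{c1}
\frac{dP_{u,v}}{dP}\Big|_{\cF_t}=\exp\{ux_t+vz_t-(u^2+v^2)t/2-uvD_t\},\\
L(P;u,v)=|v|-v\,\mE_{u,v}D_1.\nonumber
\end{gather}
Since $x$ and $z$ are Brownian motions, the controls form a weakly compact convex set and the densities \eqref{c1} are uniformly integrable in $P$. So $L$ is affine and continuous in $P$.

A Gaussian strategy defines a control: interpolate the incomes by Brownian paths, run the initial stage simultaneously for both actions, and rescale. For the converse we use an argument from two-parameter stopping theory (cf.\ \cite{Walsh}).

Let $B_1,B_2$ be independent Brownian motions, which have drifts $u\pm v$ at the parameter $(u,v)$. Let $\cB_{a,b}$ be the completed $\sigma$-field generated by $B_1$ on $[0,a]$ and $B_2$ on $[0,b]$. An \emph{allocation} is a random distribution function $A_a$ on $[0,1]$ such that each $A_a$ is $\cB_{a,1-a}$-measurable. It defines $T=\min\{a:A_a\ge\Xi\}$, where $\Xi$ is an independent uniform variable.

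\begin{lemma}\label{Lal}
For any control there is an allocation for which $T$ has the law of $T_1$ at every parameter. For any allocation with $\eps_0\le T\le1-\eps_0$ there is a Gaussian strategy with $|N_1-NT|\le1$.
\end{lemma}

\begin{proof}
By Knight's theorem \cite[Ch.~V]{RY}, on an extended space the orthogonal martingales $(x\pm z)/2$ equal $B_\ell(t_\ell(t))$ with independent $B_1,B_2$. Put $A_a=P(T_1\le a\,|\,B_1,B_2)$.

Suppose that $P(T_1=a)=0$. Then the event $\{T_1\le a\}$ is determined at the first time $\rho$ when $t_1=a$ or $t_2=1-a$. For step functions $f_\ell$, let $\cE(f)$ be the stochastic exponential of $\sum_\ell\int_0^1f_\ell\,dB_\ell$. Conditioning on $\cF_\rho$ shows that $\mE A_a\cE(f)$ does not change when $f_1,f_2$ are cut off at $a$ and $1-a$. These exponentials are total in $L^2$, so $A_a$ is $\cB_{a,1-a}$-measurable. The remaining $a$ are covered by right continuity and the zero-one law. Constant $f_\ell=u\pm v$ give the equality of laws.

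For the second assertion, suppose that the actions have received times $a,b$ with $a+b<1$. The variables $A_a\le A_{1-b}$ are conditionally independent given $\cB_{a,b}$. Therefore the conditional essential supremum of $A_a$ lies between them. If $\Xi$ exceeds it, then $T>a$, and we apply the first action for a time $1/N$. Otherwise $1-T\ge b$, and we apply the second. In the end $N_1\le NT+1$ and $N_2\le N(1-T)+1$.
\end{proof}

By \eqref{a1}, $|m_1-m_2|=2e^{\delta u}\sinh(\delta|v|)$. So the two lemmas have the following consequences, which hold uniformly in $u\in\mathbb R$ and $v\in K$. For every exponential strategy $\sigma$ there is a control $P$ with
\begin{gather}\label{c2}
L(P;u,v)\le\delta e^{-\delta u}L_N(\sigma,\theta)+
\begin{cases}CN^{-1/3},&\eps_0=0,\\ CN^{-1/2},&\eps_0>0.\end{cases}
\end{gather}
Conversely, let controls $P^N$ satisfy
\begin{gather}\label{cond}
\sup_{u,v}P^N_{u,v}(|D_1|>1-aN^{-1/3})\to0\quad\text{for every }a>0,
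\end{gather}
which is automatic if $\eps_0>0$. Then there are exponential strategies with
\begin{gather}\label{c3}
\delta e^{-\delta u}L_N(\sigma_N,\theta)\le L(P^N;u,v)+o(N^{-1/3}).
\end{gather}
Indeed, for $\eps_0>0$ take $n_0=\lceil\eps_0N\rceil$. For $\eps_0=0$ take $n_0=\lceil aN^{2/3}\rceil$. The error in \eqref{b1}, divided by $N$, is then at most $CN^{-1/3}(a\Pr(N_\ell<n_0)+a^{-1/2})$. Use $a=1$ for \eqref{c2}, and let $a\to\infty$ slowly for \eqref{c3}.

Now define
\begin{gather}\label{c4}
r=\min_P\ \sup_{u\in\mathbb R,\,v\in K}L(P;u,v).
\end{gather}
It is positive because $P_{0,c}$ and $P_{0,-c}$ are equivalent. Call $P$ \emph{invariant} if $(x_t-ut,z_t-uD_t,D_t)$ has the law $P$ under each $P_{u,0}$. Call it \emph{symmetric} if $(x,-z,-D)$ has the law $P$.

These transformations of controls are affine and continuous, commute, and preserve the set of minimizers in \eqref{c4}. By the Markov--Kakutani theorem there is an invariant symmetric minimizer $P^*$; this is the Hunt--Stein argument. The minimax theorem then gives a symmetric probability measure $\pi$ on $K$ such that
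\begin{gather}\label{c5}
\int L(P;0,v)\,\pi(dv)\ge r\quad\text{for every invariant }P,
\end{gather}
with equality for $P^*$.

We use the statistics of Robbins and Siegmund \cite{RS}:
\[
U_t=\frac{x_t}{t},\quad s_t=\frac{D_t}{t},\quad Y_t=z_t-D_tU_t,\quad
I_t=t-\frac{D_t^2}{t}=\frac{4t_1t_2}{t_1+t_2}.
\]
Note that $(1-|s_t|)^2\le dI_t/dt\le4$ and $|s_1-s_t|\le2(1-t)$. The density \eqref{c1} equals
\begin{gather}\label{c6}
\exp\{vY_t-v^2I_t/2\}\,\exp\{(u+vs_t)x_t-(u+vs_t)^2t/2\}.
\end{gather}
Let $\cI_t$ be generated by $D_{t'}$, $Y_{t'}$ and $U_{t'}-U_t$, $0<t'\le t$. For invariant $P$, the probabilities of events of $\cI_t$ under $P_{u,0}$ do not depend on $u$. Thus $x_t$ is independent of $\cI_t$ under $P$, and \eqref{c6} gives two properties of invariant controls.

(I) On $\cI_t$ the density of $P_{u,v}$ is $\exp(vY_t-v^2I_t/2)$. In particular, under $P$ the process $Y$ is an $\cI_t$-martingale with $\langle Y\rangle=I$.

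(II) Under $P_{u,v}$ the variable $\zeta_t=U_t-u-vs_t$ is $\mathcal N(0,1/t)$ and independent of $\cI_t$. The process $t\zeta_t$ is a Brownian motion, so $\zeta_t-\zeta_1$ is also independent of $\cI_t$ and has variance $1/t-1$. This difference is $\cI_1$-measurable.

\section{Lower estimate}\label{lower}

We first show that knowing the level up to $w$ is worth at most $Cw^{-2}$.

\begin{proposition}\label{Plow}
Let $w\ge1$, $u_0\in\mathbb R$, and let the density $p(u)$ be proportional to $((1-y^2)^+)^{12}$, where $y=(u-u_0)/w$. Then every control satisfies
\[
\iint L(P;u,v)\,p(u)\,du\,\pi(dv)\ge r-Cw^{-2}.
\]
\end{proposition}

\begin{proof}
In this proof, expectations and norms refer to the law under which $u$ has density $p$ and the path has law $P_{u,0}$. We approximate the likelihood ratio for $v$ by a stochastic exponential, and then imitate $P$ by an invariant control.

\emph{Step 1.} Let $q_t=p*\mathcal N(0,1/t)$, and let $g'_t,g''_t,g'''_t$ be the derivatives of $\log q_t$ at $U_t$. The posterior mean, variance and third central moment of $u$ are
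\[
\hat u_t=U_t+g'_t/t,\qquad V_t=1/t+g''_t/t^2,\qquad \chi_t=g'''_t/t^3 .
\]
With the innovation $\beta_t=x_t-\int_0^t\hat u\,dt$, the filtering equations are $d\hat u=V\,d\beta$ and $dV=\chi\,d\beta-V^2dt$. Hence $\hat Y=z-D\hat u$ is a martingale and
\[
d\langle\hat Y\rangle=dt-2DV\,dD+D^2V^2dt=dt-d(D^2V)+D^2\chi\,d\beta .
\]
Since $q_t$ is log-concave, $V_t\le1/t$ and therefore $\langle\hat Y\rangle_1\le4$. Integration gives
\[
\langle\hat Y\rangle_t-I_t=-s_t^2g''_t+\int_0^tD^2\chi\,d\beta .
\]

For $k\le3$ we have
\[
\frac{q_t^{(k)}(U_t)}{q_t(U_t)}=\mE\Bigl(\frac{p^{(k)}(u)}{p(u)}\,\Big|\,\cF_t\Bigr),\qquad
\Bigl\|\frac{p^{(k)}(u)}{p(u)}\Bigr\|_{6/k}\le Cw^{-k}.
\]
By the inequalities of Doob and H\"older, $\|g_1'\|_4\le Cw^{-1}$, $\|\sup_t|g''_t|\|_2\le Cw^{-2}$ and $\|g'''_t\|_2\le Cw^{-3}$. Also $|\chi_t|\le(2w)^3$. So
\[
\mE\int_0^1D^4\chi^2dt\le C\int_0^{w^{-2}}t^4w^6dt+C\int_{w^{-2}}^1t^{-2}w^{-6}dt\le Cw^{-4}.
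\]
Consequently,
\begin{gather}\label{d1}
\|\Delta\|_2\le Cw^{-2},\qquad\text{where }\Delta=\sup_t|\langle\hat Y\rangle_t-I_t|.
\end{gather}

\emph{Step 2.} Put $a=vD_1$. By \eqref{c6}, $\int L(P;u,v)p(u)du=\mE[(|v|-a)\Lambda_v]$, where
\[
\Lambda_v=\exp(vY_1-v^2I_1/2)\,q_1(U_1-a)/q_1(U_1).
\]
Bernoulli's inequality gives, for $|y|<1$,
\[
\frac{p(u-a)}{p(u)}\ge1-a\frac{p'(u)}{p(u)}-\frac{12c^2}{w^2(1-y^2)}.
\]
Taking the posterior expectation, we get $q_1(U_1-a)/q_1(U_1)\ge1-ag'_1-Q$ with $Q\ge0$ and $\|Q\|_2\le Cw^{-2}$.

Let $\cE_v=\exp(v\hat Y_1-v^2\langle\hat Y\rangle_1/2)$. Since $Y_1=\hat Y_1+D_1g'_1$,
\[
\Lambda_v/\cE_v\ge e^{ag_1'-c^2\Delta/2}(1-ag_1'-Q)^+\ge1-C\bigl((g_1')^2+Q+\Delta\bigr).
\]
As $\|\cE_v\|_2\le C$, it follows that
\begin{gather}\label{d2}
\int L(P;u,v)p(u)\,du\ge\mE[(|v|-vD_1)\cE_v]-Cw^{-2}.
\end{gather}

\emph{Step 3.} On an extended space, write $\hat Y=W(\langle\hat Y\rangle)$ with a Brownian motion $W$ in the time-changed filtration \cite[Ch.~V]{RY}. Put
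\[
\rho(\iota)=\min\bigl(1,\inf\{t:\langle\hat Y\rangle_t>\iota\}\bigr),\qquad \hat t_\ell(\iota)=t_\ell(\rho(\iota)).
\]
The function $I(b_1,b_2)=4b_1b_2/(b_1+b_2)$ is monotone and superadditive.

We build a path $b=(b_1,b_2)$ with steps $1/n$. It starts at $b_1=b_2=\max(1,\lceil\eps_0n\rceil)/n$. While $b_1+b_2<1$, put $\iota=I(b)$ and increase the coordinate for which $b_\ell-\hat t_\ell(\iota)$ is smaller. Suppose that this smaller difference $\eta$ is positive. Then $\rho(\iota)<1$, and
\[
I(\hat t(\iota))+2\eta\le I(b)=\langle\hat Y\rangle_{\rho(\iota)}\le I(\hat t(\iota))+\Delta .
\]
Hence always $b_\ell\le T_\ell+\Delta/2+1/n$. The final difference $D'=b_1-b_2$ satisfies $|D'-D_1|\le\Delta+2/n$.

Consider the Gaussian strategy with horizon $n$ which chooses its actions with the same conditional probabilities as this path, given the past positions and the past values of $W(I(b))$, but uses $Y$ in place of $W(I(b))$. Its control $P'$ is invariant. By (I), each increment of $Y$ is conditionally centered normal with variance equal to the increment of $I$. The same is true of $W(I(b))$, so the two sequences have the same law. Optional stopping gives
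\begin{gather*}
L(P';0,v)=\mE[(|v|-vD')e^{vW(4)-2v^2}],\\
\mE[(|v|-vD_1)\cE_v]=\mE[(|v|-vD_1)e^{vW(4)-2v^2}].
\end{gather*}
By \eqref{d1} these differ by at most $C(w^{-2}+1/n)$. Apply \eqref{d2} and \eqref{c5}, and let $n\to\infty$.
\end{proof}

\section{Upper estimate}\label{upper}

We now improve $P^*$ on an interval of levels by changing it near the end of the horizon. In this section, expectations without subscripts refer to $P^*$. For small $h>0$ put
\[
t=1-h,\qquad G=D_1-D_t,\qquad k_h=\mE\bigl(G(Y_1-Y_t)\,|\,\cI_t\bigr).
\]
Note that $|G|\le h$.

\begin{lemma}\label{Lend}
There are $c_0,\eta>0$ such that, for all small $h$:

{\rm(a)} $k_h\ge c_0h^{3/2}$ on the event $\{|Y_t|\le h\}$;

{\rm(b)} $P^*(|D_1|=1)=0$;

{\rm(c)} the event $\Omega_h=\{|Y_t|\le h,\ |s_t|\ge\eta\}$ has positive probability.
\end{lemma}

\begin{proof}
(a) By \eqref{c5} and (I), $P^*$ maximizes $\mE D_1F(Y_1,I_1)$ over invariant controls, where
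\[
F(y,I)=\int v\sinh(vy)e^{-v^2I/2}\pi(dv).
\]
The process $F(Y,I)$ is a martingale, and $F(y,I)/y\ge C^{-1}$ for $I\le1$.

Consider the following continuation from time $t$. Share a time $h/2$ equally between the actions, and then apply the action indicated by the sign of $Y$. Using it on any event of $\cI_t$ preserves invariance. During its first half, $Y$ receives a centered normal increment with variance at least $h/2$. So optimality of $P^*$ implies
\[
\mE\bigl(GF(Y_1,I_1)\,|\,\cI_t\bigr)\ge C^{-1}h^{3/2}.
\]
On $\{|Y_t|\le h\}$, the conditional mean of $|F(Y_1,I_1)-F'_y(0,I_t)(Y_1-Y_t)|$ is $O(h)$. This proves (a).

(b) On $\{I_t=0\}$ we have $Y_t=0$. By (a) and the Cauchy--Schwarz inequality, on this event
\[
c_0^2h^3\le h^2\,\mE(I_1|\cI_t)\le4h^3P^*(I_1>0\,|\,\cI_t).
\]
Thus $P^*(I_1=0)\le CP^*(I_{1-h}=0<I_1)$, which tends to zero with $h$. It remains to note that $I_1=1-D_1^2$.

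(c) Take $a\in(-1,1)$ in the support of $D_1$, and let $0<8\eta\le1-|a|$. The event $\Omega=\{|s_{1-\eta}-a|\le3\eta\}$ has positive probability. On it, $|s-a|\le7\eta$ throughout $[1-\eta,1]$, so $dI/dt\ge\eta^2$ there.

We claim that $P^*(\Omega,\ |Y_{1-h}|\le h)>0$ for $h<\eta$. An equivalent change of measure adds to $Y$, after time $1-\eta$, the drift $-\Lambda\,\sign(Y)\,dI$. Then $|Y|$ is a time-changed reflected Brownian motion with drift $-\Lambda$. As $\Lambda\to\infty$, this motion tends to zero in probability, uniformly on compact subsets of $(0,\infty)$. The claim follows.

If $D_1=0$ almost surely, then $G$ is $\cI_t$-measurable and $k_h=0$. This contradicts (a) and the claim. Hence, by (b), we may take $a\ne0$ and $8\eta\le|a|$, which proves (c).
\end{proof}

\begin{proposition}\label{Pup}
There is $\kappa\in(0,r/3)$ such that for every large $w$ some control $P^w$ satisfies, for all $v\in K$,
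\begin{gather}\label{e1}
L(P^w;u,v)\le\begin{cases}r-\kappa w^{-2},&|u|\le w,\\ r+\kappa w^{-2},&|u|>w.\end{cases}
\end{gather}
The laws of $D_1$ under $P^w_{u,v}$ and $P^*_{0,v}$ differ by at most $C/w$ in total variation.
\end{proposition}

\begin{proof}
\emph{Step 1.} Define
\[
\phi_h=\sign(s_t)\,1_{\Omega_h}\big/\mE(k_h1_{\Omega_h}).
\]
By Lemma~\ref{Lend}, $\phi_h$ is bounded and $\mE|\phi_h|\le Ch^{-3/2}$. Let the martingale $M^h$ be zero up to time $t$, and afterwards let $dM^h=\phi_h(dz-s_t\,dx)$ with $s_t$ frozen. Under $P^*_{u,v}$ its compensated terminal value is $\phi_h\Sigma$. Substituting $z=Y+DU$ gives
\begin{gather}\label{e2}
\Sigma=Z+(s_1-s_t)\zeta_1,\qquad Z=Y_1-Y_t-v(I_1-I_t).
\end{gather}

Fix finitely many $h_i$ and real numbers $\beta_i$. For a smooth function $\lambda$ with supremum norm $\|\lambda\|\le1$, put
\[
M=\sum_i\beta_i\lambda(U_{1-h_i})M^{h_i}.
\]
Let $P'$ be the law of $(x-\langle x,M\rangle,z-\langle z,M\rangle,D)$ under the measure $\cE(M)P^*$, where $\cE$ is the stochastic exponential. By Girsanov's theorem $P'$ is a control. The law of $D_1$ under $P'_{u,v}$ is its law under $\cE(\tilde M)P^*_{u,v}$, where $\tilde M$ is $M$ compensated under $P^*_{u,v}$.

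We have $\cE(\tilde M)=1+\tilde M_1+O(\|\lambda\|^2)$ in $L^1$. Expand $\lambda$ at $u$, and use invariance and $\mE_{u,v}(\Sigma|\cF_t)=0$. Uniformly in $u$ and $v\in K$, this gives
\begin{gather}\label{e3}
L(P';u,v)=L^*(v)-\lambda(u)\alpha(v)-\lambda'(u)b(v)+O(\|\lambda\|^2+\|\lambda''\|).
\end{gather}
Here $L^*(v)=L(P^*;0,v)$, $\alpha=\sum\beta_i\alpha_{h_i}$, $b=\sum\beta_ib_{h_i}$, and
\[
\alpha_h(v)=v\,\mE_{0,v}(\phi_hG\Sigma),\qquad b_h(v)=v\,\mE_{0,v}(\phi_hG\Sigma U_t).
\]
The gain will come from $b$. The term with $\alpha$ is of larger order and has to be cancelled at the worst values of $v$.

\emph{Step 2.} By (II), $\mE_{0,v}(\Sigma|\cI_1)=Z$. So by (I),
\begin{gather*}
\alpha_h(v)=v\,\mE\bigl(\phi_he^{vY_t-v^2I_t/2}k_h(v)\bigr),\\
k_h(v)=\mE\bigl(GZe^{v(Y_1-Y_t)-v^2(I_1-I_t)/2}\,|\,\cI_t\bigr).
\end{gather*}
Thus $\alpha_h$ is an entire function. Since $I_1-I_t\le4h$, we have $k_h(v)=k_h+O(h^2)$ for bounded complex $v$. By Lemma~\ref{Lend}(a), on $\Omega_h$
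\[
e^{vY_t}k_h(v)=k_h\,(1+O(h^{1/2})).
\]
Interchanging the actions changes the sign of $\phi_h$ and preserves $k_h$ and $I_t$. So the main term of $\alpha_h$ vanishes, and
\begin{gather}\label{e4}
\alpha_h(v)=O(h^{1/2})\quad\text{uniformly on bounded complex sets.}
\end{gather}

Next, $U_t=vs_t+\zeta_t$ when $u=0$. By \eqref{e2} and (II),
\[
\mE_{0,v}(\Sigma\zeta_t\,|\,\cI_1)=Z(\zeta_t-\zeta_1)+s_1-s_t .
\]
Given $\cI_t$, this expression has absolute mean $O(h)$. Hence $\zeta_t$ contributes $O(h^2\mE|\phi_h|)=O(h^{1/2})$ to $b_h$. In the contribution of $vs_t$, the factor $s_t\,\sign(s_t)$ is at least $\eta$. Therefore
\begin{gather}\label{e5}
b_h(v)\ge\eta v^2e^{-v^2/2}-Ch^{1/2},\qquad v\in K .
\end{gather}

\emph{Step 3.} The function $L^*$ is analytic on each open half-line and tends to $0<r$ at zero. So the set $K^*=\{v\in K:L^*(v)=r\}$ is finite and does not contain zero. At each $v\in K^*$ the function $r-L^*$ has a zero of finite order $j(v)$.

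Let $X_h$ be the vector of derivatives $\alpha_h^{(j)}(v)$, $v\in K^*$, $0\le j<j(v)$. By \eqref{e4} and Cauchy's estimates, $X_h\to0$ as $h\to0$. Choose a basis $X_{h_1},\dots,X_{h_n}$ of the linear span of all the $X_h$. Then $X_h=\sum_i\beta_i(h)X_{h_i}$ with $\beta_i(h)\to0$. Fix a small $h$ and use in Step~1 the combination
\[
\alpha=\alpha_h-\sum_i\beta_i(h)\alpha_{h_i},\qquad b=b_h-\sum_i\beta_i(h)b_{h_i}.
\]
Then $\alpha$ vanishes to order at least $j(v)$ at each $v\in K^*$, and $b>0$ on $K^*$ by \eqref{e5}. Since $L^*\le r$ on the compact set $K$, there
\[
|\alpha|\le C(r-L^*),\qquad b\ge c_1-C(r-L^*).
\]

Take $\lambda(u)=aw^{-1}\tanh(u/w)$ with $0<a<1$. For large $w$, \eqref{e3} becomes
\[
L(P';u,v)\le r-c_1\lambda'(u)+C(a^2w^{-2}+w^{-3}).
\]
We have $\lambda'\ge0$ everywhere and $\lambda'\ge aw^{-2}/3$ on $[-w,w]$. A small fixed $a$ gives \eqref{e1} with $\kappa=c_1a/6$. The last assertion follows from $\mE_{u,v}|\cE(\tilde M)-1|\le C/w$.
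\end{proof}

\section{Minimax risk and the worst-case prior}\label{risk}

In this section $w=N^{1/6}$, so that $\delta w=w^{-2}=N^{-1/3}$.

\begin{proof}[Proof of Theorem~\ref{T1}]
Use Proposition~\ref{Plow} with $u_0=-w-c$. Its prior is supported by $\Theta_N$, and $e^{\delta u}\ge1-Cw^{-2}$ on the support. By \eqref{c2} its Bayesian risk is at least $N^{1/2}(r-Cw^{-2})$. This is the lower bound in \eqref{a2}.

Since $\kappa<r/3$, Proposition~\ref{Pup} gives
\[
e^{\delta u}L(P^w;u,v)\le r-\kappa w^{-2}\qquad(u\le0,\ v\in K)
\]
for large $N$. Condition \eqref{cond} holds by Lemma~\ref{Lend}(b) and the last assertion of that proposition. So \eqref{c3} gives the upper bound.

Now let $\delta R_N(\mu_N)\ge r-O(w^{-2})$. Applying \eqref{c3} to $P^*$, we get
\[
\delta R_N(\mu_N)\le r\int e^{\delta u}d\mu_N+o(w^{-2}).
\]
Hence $\int(1-e^{\delta u})d\mu_N=O(w^{-2})$. Applying it to $P^{aw}$ with a fixed $a>0$, we get
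\[
\delta R_N(\mu_N)\le r+\kappa(aw)^{-2}\bigl(1-2\mu_N(|u|\le aw)\bigr)+o(w^{-2}).
\]
For small $a$ and large $N$ this forces $\mu_N(|u|\le aw)\le3/4$. Thus $\int(1-e^{\delta u})d\mu_N\ge(1-e^{-aw^{-2}})/4$. Since $e^{\delta u}=\sqrt{m_1m_2}$, the theorem follows.
\end{proof}

From now on we assume the conditions of Theorem~\ref{T2}. For a symmetric control, the function $\mE_{u,v}D_1$ is odd in $v$, and by \eqref{c1} its derivative is at most one in absolute value. So $L$ is even in $v$ and nondecreasing on $[0,1/2]$. In both cases of the theorem, therefore, a symmetric control has its largest loss at $v=\pm c$. In particular, \eqref{c5} holds with $\pi$ uniform on $\{-c,c\}$, and we use this $\pi$.

For a prior $\nu$ of the level put
\[
\cV(\nu)=\min_P\iint L(P;u,v)\,\nu(du)\,\pi(dv).
\]
This functional is concave, invariant under shifts, and at most $r$.

After the initial stage, $U=U_{t_0}\sim\mathcal N(u,1/t_0)$ and $z_{t_0}\sim\mathcal N(vt_0,t_0)$ are independent. By Lemma~\ref{Lal}, we may optimize the rest of the control over allocations with horizon $1-t_0$. For a density $f$ of the level define
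\begin{gather*}
\Phi(y,f)=\max_A\iint ve^{vy-v^2t_0/2}\int_0^{1-t_0}(1-2\mE_{u,v}A_a)\,da\;f(u)\,du\,\pi(dv),\\
\cH(f)=c-\int\Phi(y,f)\,\mathcal N(0,t_0)(dy).
\end{gather*}
The maximum exists, because allocations form a bounded closed convex subset of $L^2$ of the product of the Lebesgue and Wiener measures. If $f_U$ is the posterior density of $u$ for a prior density $p$, then
\begin{gather}\label{f1}
\cV(p)=\mE\,\cH(f_U).
\end{gather}
The functional $\cH$ is invariant under shifts and Lipschitz in $L^1$. Let $H(\tau)=\cH(\mathcal N(0,1/\tau))$, and define
\begin{gather}\label{f2}
\gamma=-H'(t_0).
\end{gather}
Thus $\gamma$ is the marginal value of precision about the level in the Gaussian limit problem.

\begin{lemma}
The derivative \eqref{f2} exists.
\end{lemma}

\begin{proof}
Let $f=\mathcal N(0,1/\tau)$. The maximized expression is smooth in $(y,\tau)$. It and its derivatives are jointly continuous when the allocations carry the weak topology, in which they form a compact set.

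At $\tau=t_0$ the maximum is locally Lipschitz in $y$, hence differentiable at almost every $y$. Fix such $y$, and let $A,A'$ be maximizers. Then $\max(A,A')$ and $\min(A,A')$ are allocations with sum $A+A'$, so both are maximizers. Their derivatives in $y$ must coincide, which means that
\[
\iint v^2e^{vy-v^2t_0/2}\int_0^{1-t_0}\mE_{u,v}|A_a-A'_a|\,da\;f(u)\,du\,\pi(dv)=0 .
\]
So the maximizer is unique. By Danskin's envelope theorem the maximum is differentiable in $\tau$ at $t_0$. Its difference quotients are bounded by $Ce^{c|y|}$, and we may integrate in $y$.
\end{proof}

Let $J(p)=\int(p')^2/p$ be the Fisher information, and put $p_w(u)=w^{-1}p(u/w)$.

\begin{lemma}
As $w\to\infty$, the expansion
\begin{gather}\label{f3}
\cV(p_w)=r-\gamma J(p)w^{-2}+o(w^{-2})
\end{gather}
holds in the following cases:

{\rm(a)} uniformly over positive densities $p$ for which the first three derivatives of $\log p$ are bounded by a given constant;

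{\rm(b)} for each density supported by an interval $[a,b]$ and equal there to $(y-a)^{12}(b-y)^{12}$ times a smooth positive function.
\end{lemma}

\begin{proof}
Put $g=\log p_w$. In case (a), Taylor's formula at $U$ shows that $f_U$ is within $O(w^{-3})$ in $L^1$ of a normal density with precision $t_0-g''(U)$. Therefore
\[
\cH(f_U)=H(t_0)+\gamma g''(U)+o(|g''(U)|)+O(w^{-3}).
\]
Also $\mE|g''(U)|=O(w^{-2})$ and $\mE g''(U)=-J(p)w^{-2}+O(w^{-3})$. By \eqref{f1} we obtain \eqref{f3} with $H(t_0)$ in place of $r$.

In case (b), discard the event that $U$ lies within $w^{5/6}$ of the complement of the support. Its probability is $O(w^{-13/6})$. Outside this event, $g^{(k)}=O(w^{-5k/6})$, $k=1,2,3$, at all points within $w^{5/6}/2$ of $U$. The posterior mass of the other points is smaller than any power of $1/w$. So the preceding argument applies with error $O(w^{-5/2})$. The estimates of the mean of $g''$ hold up to $o(w^{-2})$, because $(\log p)''$ is integrable with respect to $p$.

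Finally, the density of Proposition~\ref{Plow} belongs to case (b) and satisfies $r-Cw^{-2}\le\cV\le r$. Hence $H(t_0)=r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Take $p$ as in case (b) with $b<0$. By \eqref{c2},
\[
\delta R_N^M(\Theta_N)\int e^{-\delta u}p_w(u)\,du\ge\cV(p_w)-C\delta .
\]
Together with \eqref{f3} this gives
\begin{gather}\label{f4}
\limsup_N w^2\bigl(r-\delta R^M_N(\Theta_N)\bigr)\le\Psi(p),\quad\Psi(p)=\gamma J(p)+r\int|y|p(y)\,dy .
\end{gather}
By Theorem~\ref{T1}, $\Psi(p)\ge C_1$. Taking $p$ concentrated near zero shows that $\gamma>0$.

A law on $(-\infty,0]$ with finite Fisher information has a density $\psi^2(-y)$, where $\psi\in H^1(0,\infty)$ and $\psi(0)=0$. For such a law
\[
\Psi=\int_0^\infty\bigl(4\gamma\psi'(y)^2+ry\psi(y)^2\bigr)dy .
\]
The minimum is the lowest eigenvalue of the operator $-4\gamma\psi''+ry\psi$ with zero boundary value. It equals $\Psi_0=a_1(4\gamma r^2)^{1/3}$, and the unique minimizing $\psi^2$ is the normalized function \eqref{a4}. Square roots of densities of case (b) approximate the minimizer in the norm of this quadratic form. So the left-hand side of \eqref{f4} is at most $\Psi_0$.

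For the opposite bound, let $\nu$ be a law on $(-\infty,0]$ and put
\[
\varrho_N(\nu)=\min_P\iint e^{\delta u}L(P;u,v)\,\nu(du)\,\pi(dv).
\]
Symmetrization, the minimax theorem and \eqref{c3} give
\begin{gather}\label{f5}
\delta R^M_N(\Theta_N)\le\sup_\nu\varrho_N(\nu)+o(w^{-2}),\quad
\delta R_N(\mu_N)\le\varrho_N(\nu_N)+o(w^{-2}),
\end{gather}
where $\nu_N$ is the law of $u$ under $\mu_N$.

Consider any laws $\nu_N$ such that $w^2(r-\varrho_N(\nu_N))\le B+o(1)$ along a subsequence, with $B<\infty$. Put $Z_N=\int e^{\delta u}d\nu_N$ and $d\nu'_N=Z_N^{-1}e^{\delta u}d\nu_N$. Let $\bar\nu_N$ be the law of $u/w$ under $\nu'_N$. Then
\[
\varrho_N(\nu_N)=Z_N\cV(\nu'_N),\qquad Z_N^{-1}\ge1+w^{-2}\int|y|\,d\bar\nu_N .
\]
As $\cV\le r$, we have $Z_N\to1$, and the first moments of $\bar\nu_N$ are bounded. Pass to a further subsequence along which $\bar\nu_N$ converges weakly to a law $\bar\nu$. The laws of $u/w$ under $\nu_N$ have the same limit.

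Let $l_\eta$ be the logistic density with scale $\eta$. For fixed $\eta$, the densities $\bar\nu_N*l_\eta$ satisfy condition (a) with a common constant. Convolution cannot decrease $\cV$, by concavity and invariance under shifts. So \eqref{f3} yields
\[
\cV(\nu'_N)\le r-\gamma J(\bar\nu_N*l_\eta)w^{-2}+o(w^{-2}).
\]
Fisher information and the first absolute moment are weakly lower semicontinuous. Letting $N\to\infty$ and then $\eta\to0$, we obtain $B\ge\Psi(\bar\nu)\ge\Psi_0$.

With the first inequality of \eqref{f5}, this proves \eqref{a3}. For the priors in the theorem, the second inequality allows $B=\Psi_0$. Every limit $\bar\nu$ is then the minimizer. Since
\[
N^{1/3}(1-\sqrt{m_1m_2})=w^2\bigl(1-\exp(w^{-2}\,u/w)\bigr),
\]
the convergence to \eqref{a4} follows.
\end{proof}

\section{Comparison with Gaussian two-armed bandit}\label{Gaussian}

Let the incomes be Gaussian with unit variance, which is the largest variance allowed by the bound $m_\ell\le1$ in the exponential case. The corresponding set of close distributions is
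\[
\Theta^G_N=\{(m_1,m_2)\in[0,1]^2:\ (m_1-m_2)/(2\delta)\in K\}.
\]
By Lemma~\ref{Lal}, the control $P^*$ can be implemented with an error of one step, which costs at most $2c\delta$. Proposition~\ref{Plow} with $u_0=N^{1/2}/2$ and $w=N^{1/2}/4$ gives a lower bound of the same accuracy. So the Gaussian minimax risk is
\[
rN^{1/2}+O(N^{-1/2}).
\]
By Theorem~\ref{T1}, it exceeds the exponential minimax risk by a quantity of exact order $N^{1/6}$, although the two problems have the same limiting description. The difference arises because the exponential variance is largest on the boundary of the parameter set.

The second term survives batch processing. Suppose that each action is applied to batches of $M$ items, where $M$ divides $N$, and that only the total income of a batch is observed. Splitting this total by uniform spacings restores $M$ independent exponential incomes. They can be stored and given to a one-by-one strategy on request, as in the queueing reduction of \cite{JGS}. Each $N_\ell$ then changes by at most $M$, and the regret on $\Theta_N$ by $O(M\delta)$. Hence \eqref{a2}, and \eqref{a3} under the conditions of Theorem~\ref{T2}, remain true for $M=o(N^{2/3})$.

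Two extensions are not proved here. We do not treat the whole square $(0,1]^2$, because Step~3 of Proposition~\ref{Pup} uses boundedness of $K$. Outside the conditions of Theorem~\ref{T2} we have found the order of the second term, but have not shown that its coefficient converges.

\end{document}
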